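# Every Large β Is Almost a Phase Transition of the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

How far along the Information Bottleneck (IB) trade-off can phase transitions be located from data? Wu and Fischer characterized the transitions as the roots of $G(\beta)=\beta$, where $1/G(\beta)$ is the squared maximum correlation between input and label that the optimal representation leaves unexplained. They proposed to find the roots by iterating $G$. We prove lower bounds for this algorithm and for any statistical replacement. The bounds hold for every classification problem whose class posterior has a positive analytic density near one point. For every large $\beta$, we construct a reweighting of the inputs by factors $1\pm\exp(-c\beta^{1/3})$ after which $\beta$ is exactly a phase transition. Hence no method using $N$ samples can reliably rule out a transition at any $\beta\ge C(\log N)^3$, even if it knows $p(y|x)$. Without reweighting, $0\le G(\beta)-\beta\le\exp(-c\beta^{1/3})$ at every large $\beta$. The iteration therefore either reports a transition at every step or needs $\exp(c\beta^{1/3})$ steps.

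## 1 Introduction

The IB objective (Tishby et al., 2000),

$$\mathrm{IB}_\beta[p(z|x)]=I(X;Z)-\beta I(Y;Z),$$

selects a representation $Z$ of an input $X$ for predicting a label $Y$. Wu and Fischer (2020) call $\beta$ a *phase transition* if the optimal encoder turns into a saddle point as soon as $\beta$ is increased. They show that this happens at the roots of

$$G(\beta)=\beta, \tag{1}$$

where $G(\beta)^{-1/2}$ is the largest correlation between $X$ and $Y$ that remains after conditioning on a value of the optimal $Z$. Their Algorithm 1 repeats the update $\beta\leftarrow G(\beta)$. In their experiments it crosses whole phases in a few steps.

**Motivation.** Both the criterion and the algorithm rely on a visible margin $G(\beta)-\beta$ between transitions. The experiments use categorical inputs, or nearly separable images with class-conditional label noise. In both cases the posterior $p(\cdot|x)$ essentially takes only a few values. When classes overlap, the posterior varies continuously. Does a margin survive? If it does not, can a better algorithm still tell transitions from ordinary values of $\beta$?

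**Contributions.** We answer both questions negatively for large $\beta$, for any number of classes.

- We show that any $k$ large values of $\beta$ become exact phase transitions after a reweighting of the inputs that is superpolynomially small (Theorem 1). For noisy labels, a transition at a given $\beta$ can also be removed by an arbitrarily small reweighting (Proposition 3).
- We show that the margin is at most $\exp(-c\beta^{1/3})$ at every large $\beta$, and that this bound is stable under sampling and estimation error (Theorem 2).
- We deduce a sample lower bound for every method and an iteration lower bound for Algorithm 1 (Section 5).

These results hold for each individual problem satisfying our local assumption, including Gaussian classes with a common covariance.

## 2 Related Work

Cluster splitting in rate-distortion problems was studied by Rose (1994). For IB, Parker et al. (2010) analyze symmetry-breaking bifurcations, and Wu et al. (2019) study the onset of learning. Agmon et al. (2021) show that the IB iteration slows down near a transition, and Agmon (2023) tracks solutions through bifurcations. These works concern the neighborhood of a transition. Our bounds concern every large $\beta$. To our knowledge, no earlier work gives such a bound on the margin or on the number of samples needed to exclude a transition.

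In the Gaussian IB solution of Chechik et al. (2005), each learned direction has squared conditional correlation exactly $1/\beta$. Equation (1) then holds identically after the first transition. Proposition 3 shows that no such identity is forced for finitely many labels.

The closest work technically concerns the amplitude-constrained Gaussian channel. Abbott and Machta (2019) argued heuristically that its optimal output density is exponentially flat away from the boundary, and that its optimal input has about $A^{4/3}$ atoms at amplitude $A$. Wang et al. (2025) proved a lower bound of order $A\sqrt{\log A}$ by a global stability argument. Firdaus et al. (2026) proved one of order $A^{4/3}$, and support asymptotics are the subject of arXiv:2612.10235 and arXiv:2612.08808.

Our exponent $\beta^{1/3}$ corresponds to that scaling law with $A=\sqrt\beta$, and the picture of exponential flatness is due to that literature. Here we need a comparison theorem for a multidimensional, non-Gaussian kernel that assumes nothing about the source outside one ball. We use it to construct exact solutions of (1). The weighted energy method behind it is classical in elliptic equations, under the names of Saint-Venant and Agmon estimates.

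## 3 Limits of the formula for IB phase transitions

### 3.1 Definitions

Let $Y$ take $m\ge2$ values, and put $d=m-1$. We identify the probability simplex $\Delta$ with a subset of $\mathbb R^d$ through its first $d$ coordinates. The *source* $P$ is the law of the posterior $\eta(X)=p(\cdot|X)$. From now on, $x\in\Delta$ denotes a value of $\eta(X)$.

The alphabet of $Z$ is unrestricted. The *decoder* of $z$ is $q=p(\cdot|z)\in\Delta$, and the values of $z$ that share a decoder form a *cluster*.

**Definition 1 (Threshold and transitions).** Let $Z$ be optimal at $\beta$, and let $\rho_m$ denote maximum correlation. Put

$$G_P(\beta)=\Big(\operatorname*{ess\,sup}_z\ \rho_m^2(X,Y\mid Z=z)\Big)^{-1}.$$

We call $\beta$ a *phase transition* of $P$ if $G_P(\beta)=\beta$.

All our statements hold for every choice of optimal encoder. This is the formula for $G$ that Algorithm 1 evaluates. It agrees with Wu and Fischer's variational definition once an independent fair sign is appended to $Z$: multiplying any bounded perturbation by that sign makes it satisfy their normalization constraint.

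**Definition 2 (Sources and reweightings).** A source is *locally analytic* if its restriction to some open ball in the interior of $\Delta$ has a positive real-analytic density. It is *noisy* if its support is a compact subset of the interior. A source $P'$ is an *$\epsilon$-reweighting* of $P$ if $P'\ll P$ and $|dP'/dP-1|\le\epsilon$.

A reweighting changes the frequency of each input by a factor $1\pm\epsilon$ and leaves $p(y|x)$ unchanged.

Gaussian classes with a common covariance and affinely independent means are locally analytic, because their log-odds vector is a nondegenerate Gaussian mixture. After an invertible confusion matrix with positive entries, they are both locally analytic and noisy.

### 3.2 Transitions at prescribed values

Our main result is the following construction. Constants may depend on $P$ and $m$, and in Theorem 1 on $k$. They never depend on $\beta$.

**Theorem 1.** *Let $P$ be locally analytic and let $k\ge1$. There are $c,\beta_0>0$ such that, whenever $\beta_0\le\beta_1<\dots<\beta_k$, some $\exp(-c\beta_1^{1/3})$-reweighting $P'$ of $P$ satisfies*

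$$G_{P'}(\beta_i)=\beta_i,\qquad i=1,\dots,k.$$

*At each $\beta_i$, the supremum in Definition 1 is attained on a cluster of probability at least $c\beta_i^{-2d/3}$.*

The proof is in Appendix F. Note that the critical cluster has polynomially small probability, far larger than the size of the reweighting.

The next theorem concerns the original source and all sources close to it in the Wasserstein distance $W_1$, including finite ones.

**Theorem 2.** *Let $P$ be locally analytic. There are $c,C,\beta_0>0$ such that, if $\beta\ge\beta_0$ and $W_1(P',P)\le\tau\le\beta^{-C}$, then*

$$0\le G_{P'}(\beta)-\beta\le\exp(-c\beta^{1/3})+\tau^c.$$

The proof is in Appendix E. One might suspect that both theorems hold because (1) is an identity for continuous sources. The following result, proved in Appendix G, excludes this.

**Proposition 3.** *Let $P$ be locally analytic and noisy. For all $\beta>1$ and $\epsilon>0$, some $\epsilon$-reweighting $P'$ has $G_{P'}(\beta)>\beta$.*

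## 4 Understanding the results

### 4.1 The margin is a curvature

Let $K(x,q)=e^{-\beta\,\mathrm{KL}(x\|q)}$. For a probability measure $\nu$ on $\Delta$, put $u(x)=K\nu(x)=\int K(x,q)\,\nu(dq)$ and $\mathcal L(\nu)=\int\log u\,dP$. If $u>0$ $P$-a.e., define

$$\pi_q(dx)=\frac{K(x,q)}{u(x)}P(dx),\qquad D(q)=\pi_q(\Delta).$$

We call $D$ the *dual function*. For interior $q$, let $\theta(q)=(\log(q_i/q_m))_{i\le d}$ and $\Sigma(q)=(q_i\delta_{ij}-q_iq_j)_{i,j\le d}$. The following facts are standard (compare Lindsay, 1983, and Rose, 1994). Appendix A gives a proof.

**Lemma 4.**

1. *Let $S\subset\Delta$ be closed and meet the interior of $\Delta$. Then $\mathcal L$ has a maximizer among probability measures on $S$, and all maximizers share the same $D$. A probability measure $\nu$ on $S$ is a maximizer if and only if $D\le1$ on $S$. In that case $D=1$ $\nu$-a.e.*
2. *Optimal encoders exist. For each of them, the law $\nu$ of the decoder maximizes $\mathcal L$ on $\Delta$. Given a value of $Z$ with decoder $q$, the law of $\eta(X)$ is $\pi_q$.*
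3. *We have $G_P(\beta)\ge\beta$. At an interior decoder $q$,*

$$\rho_m^2=\max_{g\ne0}\frac{g^T\mathrm{Cov}(\pi_q)g}{g^T\Sigma(q)g}=\frac1\beta+\max_{g\ne0}\frac{g^T\nabla_\theta^2D(q)\,g}{\beta^2\,g^T\Sigma(q)g}. \tag{2}$$

Thus decoders sit at maxima of $D$, and a cluster at a degenerate maximum produces a phase transition.

### 4.2 Locality and flatness

Up to a factor depending only on $x$, the kernel $K(x,q)$ is the multinomial probability of observing frequencies $x$ in $\beta$ draws from $q$, extended to real arguments. An analytic density is locally a positive mixture of these multinomials, up to a tiny error. This gives an approximate local solution whose dual function is constant, so that every decoder is critical.

The true optimum is also influenced by the rest of the source, about which we assume nothing. Lemma 8 shows that this influence is at most $\exp(-c\beta^{1/3})$.

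The exponent comes from comparing two lengths. Localizing with a weight $e^{-n|\theta-\theta_0|^2}$ shifts the kernel by about $n/\beta$. Up to an error $e^{-cn}$, mixtures of the kernel oscillate only on scales above $(\beta n)^{-1/2}$. The shift is harmless while it is the smaller length, that is, while $n\lesssim\beta^{1/3}$.

### 4.3 From approximate to exact criticality

To prove Theorem 1, we adjust the source so that a lattice of decoders is an approximate local solution, with a dual function that has quartic maxima. We temporarily forbid all decoders near one lattice point, other than that point itself. Locality shows that the resulting dual function follows our design very closely.

Brouwer's theorem then tunes the source so that the derivatives of orders one to three vanish exactly at that point. The quartic term shows that the forbidden decoders would not have been used, so the solution is a true IB optimum.

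## 5 Lower bounds for discovering phase transitions

Consider any procedure that sees $N$ independent pairs $(X,Y)$ and outputs a set $\widehat T$ of candidate transitions. It may know $p(y|x)$ exactly. Call it *valid at level $\alpha$* if, under every $\frac12$-reweighting $P'$ of $P$, each transition of $P'$ belongs to $\widehat T$ with probability at least $1-\alpha$.

**Corollary 5.** *Let $P$ be locally analytic. Every valid procedure satisfies, for every $\beta\ge\beta_0$,*

$$\Pr\nolimits_P(\beta\in\widehat T)\ge1-\alpha-N\exp(-c\beta^{1/3}).$$

*Proof.* Take $P'$ from Theorem 1 with $k=1$. The laws of the sample under $P$ and $P'$ differ by at most $N\exp(-c\beta^{1/3})$ in total variation. ∎

A valid procedure must therefore keep each $\beta\ge C(\log N)^3$ as a candidate with probability at least $1-\alpha-1/N$, whether or not it is a transition of $P$.

**The iteration $\beta\leftarrow G(\beta)$.** Algorithm 1 of Wu and Fischer has a precision floor $\delta$. Once its steps have stayed below $\delta$ for a patience period, it records a transition and adds $\delta$ to $\beta$. It stops when one step multiplies $\beta$ by at least $R>1$.

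Give it exact values of $G_P$, start it at $\beta_*\ge\beta_0$, and put $g_*=\exp(-c\beta_*^{1/3})$. By Theorem 2, its iterates never decrease and every margin it sees is at most $g_*$. There are two cases.

- If $\delta>g_*$, it records a transition at every iteration after the patience period, at spacings below $2\delta$. If also $2\delta\le(R-1)\beta_*$, it never stops.
- If $\delta\le g_*$, each step is at most $2g_*$. Reaching $2\beta_*$ takes at least $\frac12\beta_*\exp(c\beta_*^{1/3})$ iterations.

**Finite datasets.** In practice the algorithm runs on $N$ fitted posteriors. Suppose their average error is polynomially small in $N$. Binning on a grid shows that, with high probability, their empirical law is polynomially close to $P$ in $W_1$. Theorem 2 then bounds the margin by $\exp(-c\beta^{1/3})+N^{-c}$ throughout $\beta_0\le\beta\le N^c$.

## 6 Conclusion

For locally analytic sources, the equation $G(\beta)=\beta$ is nearly satisfied at every large $\beta$, and a superpolynomially small reweighting makes it exact. No improvement of the algorithm can separate its roots from other values of $\beta$ beyond a polylogarithmic function of the sample size.

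Our results are asymptotic and do not conflict with the early transitions observed by Wu and Fischer. They use those authors' definition of a transition, and we make no claim about a kink in $I(Y;Z)$ at the constructed points. The exponent $1/3$ agrees with the scaling law for Gaussian channels, but we have not proved that it is optimal here.

# Appendix

Unnumbered constants $c,C>0$ may change from line to line. In Appendices B–F, $\beta$ is sufficiently large. The pairing $\langle\cdot,\cdot\rangle$ is bilinear.

## A Proof of Lemma 4

**Part 1.** For each $x$, the function $K(x,\cdot)$ is continuous and at most $1$. By Fatou's lemma, $\mathcal L$ is weakly upper semicontinuous. It is finite at an interior point mass, so it attains a finite maximum. Strict concavity of the logarithm determines $u$ $P$-a.e., and hence determines $D$.

The one-sided derivative of $\mathcal L$ toward $\delta_q$ is $D(q)-1$, so maximizers have $D\le1$ on $S$. The converse follows from $\mathcal L(\nu')-\mathcal L(\nu)\le\int D\,d\nu'-1$. Finally, $\int D\,d\nu=1$.

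**Part 2.** Let $Q$ be the random decoder of an encoder, with law $\nu$. Data processing and the Gibbs variational principle give

$$\begin{aligned}\mathrm{IB}_\beta+\beta I(X;Y)&=I(X;Z)+\beta\,\mathbb E\,\mathrm{KL}(\eta\|Q)\\&\ge I(X;Q)+\beta\,\mathbb E\,\mathrm{KL}(\eta\|Q)\ge-\mathcal L(\nu).\end{aligned}$$

Conversely, for a maximizer $\nu$, the encoder $K(\eta,z)\nu(dz)/u(\eta)$ makes the left side at most $-\mathcal L(\nu)$. So optimal encoders exist, and each attains equality throughout with a maximizing $\nu$. The two equalities say that $X$ is independent of $Z$ given $Q$, and that $\eta$ has conditional law $\pi_Q$.

**Part 3.** The first equality in (2) is the identity $\rho_m^2=\sup_g\mathrm{Var}(\mathbb E[g(Y)|X])/\mathrm{Var}(g(Y))$, applied given $Z=z$. With $\psi(\theta)=\log(1+\sum_ie^{\theta_i})$,

$$K(x,q)=e^{\beta H(x)}e^{\beta(\langle x,\theta\rangle-\psi(\theta))}. \tag{3}$$

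Differentiating gives

$$\nabla_\theta^2D=\beta^2\int(x-q)(x-q)^T\pi_q(dx)-\beta D(q)\Sigma(q).$$

At a decoder, $D(q)=1$ and $\pi_q$ has mean $q$. This proves (2). Decoders maximize $D$, so $\rho_m^2\le1/\beta$. For a boundary decoder, the same calculation applies within its face. ∎

## B The multinomial kernel

Let $p$ be the analytic density of $P$ near $x_0$. Choose $r>0$ so that $p$ extends holomorphically to the closed polydisc of radius $20r$ about $x_0$, with $|p-p(x_0)|\le p(x_0)/2$ there. We also require the real points of this polydisc to lie in the ball of Definition 2. Let $B_j$ be the real ball of radius $jr$ about $x_0$, and put $\theta_0=\theta(x_0)$.

Define

$$M(x,q)=C_\beta\prod_{i=1}^m\frac{q_i^{\beta x_i}}{\Gamma(\beta x_i+1)},$$

with $C_\beta$ chosen so that $\int_{B_4}M(x,x_0)\,dx=1$. Write $M\nu(x)=\int M(x,q)\nu(dq)$. The ratio $M/K$ depends only on $x$, so $K/K\nu=M/M\nu$. For $x\in B_8$, the kernel vanishes at boundary points $q$.

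**Lemma 6.**

**(a)** *For $x\in B_8$ and $q\in\Delta$, $M(x,q)\le C\beta^{d/2}e^{-\beta|x-q|^2/2}$. If also $q\in B_8$, then $M(x,q)\ge c\beta^{d/2}e^{-C\beta|x-q|^2}$.*

**(b)** *For $x\in B_7$, interior $q$, and $\zeta\in\mathbb C^d$ with $|\zeta|\le r$,*

$$M(x+\zeta,q)=M(x,q)\,e^{\beta\langle\zeta,\theta(q)-\theta(x)\rangle+R(x,\zeta)},\qquad|R(x,\zeta)|\le C(|\zeta|+\beta|\zeta|^2).$$

**(c)** *For $q\in B_3$, up to errors $O(e^{-c\beta})$,*

$$\int_{B_4}M(x,q)\,dx=1,\qquad\int_{B_4}(x-q)(x-q)^TM(x,q)\,dx=\Sigma(q)/\beta.$$

**(d)** *For real $\xi$ with $|\xi|\le\beta^{3/4}$, there is a function $a_\xi$ on $B_4$ with $|a_\xi|\le Ce^{C|\xi|^2/\beta}$ such that, for $q\in B_3$,*

$$\int_{B_4}M(x,q)a_\xi(x)\,dx=e^{-i\langle\xi,\theta(q)\rangle}+O(e^{-c\beta}).$$

**(e)** *There is a real polynomial $f$ of degree at most $n_*=\lfloor\beta^{2/5}\rfloor$ such that*

$$\int_\Delta M(x,q)f(q)\,dq=p(x)+O(2^{-n_*})\quad\text{on }B_8.$$

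*It satisfies $f\ge c$ on $B_8$, $|f|\le C$ on the polydisc of radius $10r$, and $|f|\le C^{n_*}$ on each fixed bounded subset of $\mathbb C^d$.*

*Proof.* (a) By Stirling's formula, $M/K$ varies by a bounded factor over $B_8$. We have $\mathrm{KL}(x\|q)\ge|x-q|^2/2$ by Pinsker's inequality, and $\mathrm{KL}(x\|q)\le C|x-q|^2$ on $B_8\times B_8$. The normalization therefore forces $M/K\asymp\beta^{d/2}$.

(b) The displayed identity defines $R$, which does not depend on $q$. Its bound follows by integrating $\Gamma'(w+1)/\Gamma(w+1)=\log w+O(1/|w|)$, valid for $\operatorname{Re}w\ge1$.

(c) Put $\mathcal N(s)=C_\beta\prod_lq_l^{s_l}/\Gamma(s_l+1)$, and let $e_i$ be the unit vectors of $\mathbb R^m$. For $i,j\le m$,

$$\frac{x_iM}{q_i}=\frac{\mathcal N(\beta x-e_i)}\beta,\qquad\frac{x_i(x_j-\delta_{ij}/\beta)M}{q_iq_j}=\frac{\mathcal N(\beta x-e_i-e_j)}{\beta^2}.$$

Changing the indices translates the domain of integration by $O(1/\beta)$. By (a), the integrals over $B_4$ are thus independent of the indices up to $O(e^{-c\beta})$. Write $I(q)=\int_{B_4}M\,dx$. Using $\sum_{i\le m}x_i=1$, we obtain, up to the same error,

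$$\int x_iM=q_iI,\qquad\int x_i(x_j-\delta_{ij}/\beta)M=(1-1/\beta)q_iq_jI.$$

In particular $\nabla_\theta I=\beta\int(x-q)M=O(e^{-c\beta})$. Since $I(x_0)=1$, both claims follow.

(d) Put $y=\xi/\beta$ and $a_\xi(x)=e^{-i\langle\xi,\theta(x)\rangle+R(x,iy)}$. By (b),

$$M(x+iy,q)=a_\xi(x)e^{i\langle\xi,\theta(q)\rangle}M(x,q).$$

For $s\in[0,1]$, the $s$-derivative of $\int_{B_4}M(x+isy,q)\,dx$ is an integral over $\partial B_4$ by the divergence theorem. It is $O(e^{-c\beta})$ by (a) and (b). Now apply (c).

(e) By the Dirichlet integral, $\gamma=\int_\Delta M(x,q)\,dq$ does not depend on $x$. By (a), $\gamma\asymp1$. Let $Tg(x)=\gamma^{-1}\int_\Delta M(x,q)g(q)\,dq$. In terms of rising factorials,

$$Tq^\alpha=\prod_i(\beta x_i+1)_{\alpha_i}\Big/(\beta+m)_{|\alpha|}.$$

Thus $T$ maps the polynomials of degree at most $n_*$ to themselves. Give this space the supremum norm on the polydisc of radius $10r$.

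Taylor's formula gives $Tg=\sum_\alpha m_\alpha\,\partial^\alpha g/\alpha!$, where $m_\alpha(x)=\gamma^{-1}\int M(x,q)(q-x)^\alpha dq$ is a polynomial of degree at most $j=|\alpha|$. By (a), $|m_\alpha|\le(Cj/\beta)^{j/2}$ on $B_8$ for $j\ge1$. A polynomial of degree $j$ grows by at most $C^j$ from a fixed real ball to a fixed bounded complex set, so a bound of the same form holds on the polydisc. Bernstein's inequality gives $\|\partial^\alpha g\|\le(Cn_*)^j\|g\|$. Hence

$$\|T-\mathrm{Id}\|\le\sum_{j\ge1}(Cn_*/\sqrt\beta)^j=o(1).$$

Take $f=\gamma^{-1}T^{-1}p_*$, where $p_*$ is the Taylor polynomial of $p$ of degree $n_*$. Then $\|p-p_*\|\le C2^{-n_*}$ and $\|\gamma f-p\|=o(1)$, which give all the claims. ∎

## C Regularity of the optimum

For a function $\bar p$ on $B_4$ and a positive measure $\nu$, define the *local dual function*

$$D^{\rm loc}_\nu(q)=\int_{B_4}M(x,q)\frac{\bar p(x)}{M\nu(x)}\,dx.$$

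**Lemma 7.** *Let a source $\bar P$ have a density $\bar p\in[1/A,A]$ on $B_8$, and let $W_1(P',\bar P)\le\tau\le\beta^{-d-1}$. Suppose that the dual function of $\nu$ for the source $P'$ satisfies $D\le2$ on $\Delta$ and $D=1$ $\nu$-a.e. Then $v=M\nu\in[c,C]$ on $B_4$. For $q\in B_3$ and any fixed Lipschitz function $F$,*

$$\int F\,d\pi_q=\int_{B_4}F(x)M(x,q)\frac{\bar p(x)}{v(x)}\,dx+O(\beta^C\tau+e^{-c\beta}). \tag{4}$$

*The constants depend on the sources only through $A$. In particular, $D=D^{\rm loc}_\nu$ on $B_3$ up to this error.*

*Proof.* For $g\in\mathbb R^m$ and any $q\in\Delta$, let $q^g_i\propto q_ie^{g_i}$. Then

$$\int e^{\beta\sum_ig_ix_i}\,\pi_q(dx)=\Big(\sum_iq_ie^{g_i}\Big)^\beta D(q^g).$$

Hoeffding's lemma and $D\le2$ yield

$$\pi_q(|x_i-q_i|>s)\le4e^{-2\beta s^2}. \tag{5}$$

Put $\sigma=\beta^{-1/2}$. Testing with Lipschitz bump functions shows that $P'(B(x,s))\asymp s^d$ for $x\in B_7$ and $\sigma\le s\le r/2$.

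*Upper bound.* We have $P'=\int\pi_q\,\nu(dq)$, and $\nu$-almost every $\pi_q$ is a probability measure. So (5) gives

$$\nu(B(x,\sigma))\le2P'(B(x,C\sigma))\le C\sigma^d\qquad(x\in B_7).$$

By Lemma 6(a), $v\le C$ on $B_5$. Moreover, the points $q$ with $|q-x|>L\sigma$ contribute at most $Ce^{-cL^2}+O(e^{-c\beta})$ to $v(x)$.

*Lower bound.* For $x\in B_4$,

$$2\ge D(x)\ge c\sigma^{-d}P'(B(x,\sigma))\Big/\sup_{B(x,\sigma)}v.$$

Hence $v(x')\ge c$ for some $x'\in B(x,\sigma)$. For a large constant $L$, the tail bound then gives $\nu(B(x',L\sigma))\ge c\sigma^d$. The lower bound in Lemma 6(a) gives $v(x)\ge c$.

*Formula (4).* Insert a fixed Lipschitz cutoff that equals $1$ on $B_{3.5}$ and vanishes outside $B_4$. By (5) and Lemma 6(a), this changes each side by $O(e^{-c\beta})$. Lemma 6(a,b) and Cauchy's estimate show that $M(\cdot,q)$ is $\beta^C$-Lipschitz on $B_4$, uniformly in $q\in\Delta$. The same holds for $v$, and therefore for the cut-off integrand. Replacing $P'$ by $\bar P$ costs $O(\beta^C\tau)$. ∎

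## D Locality

Let $\chi(q)=e^{-2n|\theta(q)-\theta_0|^2}$, with $\chi=0$ on the boundary of $\Delta$.

**Lemma 8.** *Given $A$, there are $\varepsilon,\kappa_0,c_1,C_0>0$ and a ball $V\subset B_1$ centered at $x_0$ with the following property. Let $C_0\log\beta\le n\le\varepsilon\beta^{1/3}$. Let $\nu,\nu'$ be positive measures of mass at most $A$, and suppose that $\bar p$, $M\nu$ and $M\nu'$ lie in $[1/A,A]$ on $B_4$. If $\mu=\nu-\nu'$ satisfies*

$$\int_{B_3}\chi\,(D^{\rm loc}_{\nu'}-D^{\rm loc}_\nu)\,d\mu\le e^{-n/2}, \tag{6}$$

*then, for all $x\in V$ and real $\xi$ with $|\xi|\le\kappa_0\sqrt{\beta n}$,*

$$\Big|\int M(x,q)e^{i\langle\xi,\theta(q)\rangle}\mu(dq)\Big|\le e^{-c_1n}. \tag{7}$$

*Proof.* We choose $C_0$ last, large enough to absorb powers of $\beta$ into exponentials in $n$. Extend $\varphi(x)=\sum_i(\theta_i(x)-\theta_{0,i})^2$ holomorphically. Put

$$h=e^{-n\varphi}M\mu,\qquad\tilde h=e^{n\varphi}M(\chi\mu),\qquad r_n=\sqrt{n/\beta},\qquad\ell=r_n/n.$$

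Norms below are in $L^2(B_4)$.

**Step 1: $h$ varies slowly below the scale $\ell$.** Let $\Phi(\zeta)=\|h(\cdot+\zeta)\|^2$. This is the squared norm of a holomorphic Hilbert-valued function, so $\log\Phi$ is plurisubharmonic.

On $B_5\setminus B_4$ we have $\varphi\ge c$ and $|M\mu|\le C\beta^{d/2}$. Hence, for a suitable $c>0$ and all real $a$ with $|a|\le2r_n$,

$$\Phi(a)\le\Phi_0:=\|h\|^2+e^{-cn}.$$

For complex $\zeta$ with $|\zeta|\le2r_n$, Lemma 6(a,b) gives $\Phi(\zeta)\le e^{Cn}\le\Phi_0e^{C'n}$.

Take real $a,y$ with $|a|\le r_n$ and $0<|y|<r_n$. Apply the two-constants theorem to $w\mapsto\log\Phi(a+wy/|y|)$ on the upper half-disc of radius $r_n$. Seen from $i|y|$, the circular arc has harmonic measure $\frac4\pi\arctan(|y|/r_n)$. Therefore

$$\Phi(a+iy)\le\Phi_0\,e^{C|y|/\ell}. \tag{8}$$

By Cauchy's estimate, $\sup_{|\zeta|\le\ell/2}|\nabla h(x+\zeta)|^2$ is at most $C\ell^{-2}$ times the average of $|h(x+\zeta)|^2$ over the complex ball $|\zeta|\le\ell$. Integrating in $x$ and using (8), we get, for $s\le\ell/2$,

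$$\Big\|\sup_{|\zeta|\le s}|h(\cdot+\zeta)-h|\Big\|\le C\frac s\ell\sqrt{\Phi_0}. \tag{9}$$

**Step 2: $\tilde h$ is close to $h$.** Fix $x\in B_4$. Let $W$ be a standard Gaussian vector, and set

$$\beta\zeta=-4n(\theta(x)-\theta_0)+2i\sqrt n\,W.$$

Expanding the square in $\chi$ gives $\chi(q)=\chi(x)\,\mathbb E\,e^{\beta\langle\zeta,\theta(q)-\theta(x)\rangle}$.

The event $|W|>\sqrt n$ has probability at most $Ce^{-n/4}$. By Lemma 6(a,b), applied to $\operatorname{Re}\zeta$, it contributes $O(\beta^{d/2}e^{-n/4})$ to $\tilde h(x)$. On the complementary event, $|\zeta|\le Cn/\beta$. Lemma 6(b) gives

$$\tilde h(x)=\mathbb E\Big[\mathbf 1_{|W|\le\sqrt n}\,e^{-R(x,\zeta)+n\varphi(x+\zeta)-n\varphi(x)}h(x+\zeta)\Big]+O(\beta^{d/2}e^{-n/4}).$$

The exponential factor is $1+O(n^2/\beta)=1+o(1)$. Also $(n/\beta)/\ell\le\varepsilon^{3/2}$. For small $\varepsilon$, (9) therefore yields

$$\|\tilde h-h\|\le(C\varepsilon^{3/2}+o(1))\|h\|+Ce^{-cn}, \tag{10}$$

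with $C$ independent of $\varepsilon$.

**Step 3: $h$ is small.** Outside $B_3$ we have $\chi\le e^{-cn}$, and the local dual functions are bounded. So (6) and Fubini's theorem give

$$Ce^{-cn}\ge\int_\Delta\chi\,(D^{\rm loc}_{\nu'}-D^{\rm loc}_\nu)\,d\mu=\int_{B_4}\frac{\bar p}{M\nu\,M\nu'}\,h\tilde h\,dx.$$

The last integral is at least $A^{-3}\|h\|^2-A^3\|h\|\,\|\tilde h-h\|$. Fix $\varepsilon$ small enough to absorb the first term of (10). It follows that $\Phi_0\le e^{-c_2n}$ for some $c_2>0$.

**Step 4: pointwise bounds.** Let $\kappa_0\le1/2$ and $y=\xi/\beta$, so that $|y|\le\kappa_0r_n$. For $x\in V$, the sub-mean-value inequality at scale $\ell$ and (8) give

$$|h(x+iy)|^2\le C\ell^{-d}e^{-c_2n+C\kappa_0n}.$$

By Lemma 6(b), the left side of (7) equals $|e^{-R(x,iy)+n\varphi(x+iy)}h(x+iy)|$. Here $|R|\le C+C\kappa_0^2n$ and $|\varphi|\le C(\operatorname{diam}V)^2+o(1)$. Choosing $\kappa_0$ and $V$ small proves (7). ∎

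## E Proof of Theorem 2

The lower bound is Lemma 4(3). For the upper bound, let $\nu$ be the decoder law of an optimal encoder for $P'$. Lemma 7 applies with $\bar P=P$.

Let $\nu_0$ have density $f$ on $B_5$. By Lemma 6(a,e), $M\nu_0=p+O(e^{-cn_*})$ on $B_4$. Lemmas 6(c) and 7 give, on $B_3$,

$$D^{\rm loc}_{\nu_0}=1+O(\mathcal E),\qquad D^{\rm loc}_\nu=D+O(\mathcal E),\qquad\mathcal E=\beta^C\tau+e^{-cn_*}.$$

Since $D\le1$, with equality $\nu$-a.e.,

$$\int_{B_3}\chi\,(D^{\rm loc}_{\nu_0}-D^{\rm loc}_\nu)\,d(\nu-\nu_0)=-\int_{B_3}\chi(1-D)\,d\nu_0+O(\mathcal E)\le C\mathcal E.$$

Take $n=\min\{\varepsilon\beta^{1/3},\log(1/\tau)\}$. If the exponent $C$ in the theorem is large enough, then $n\ge C_0\log\beta$ and (6) holds. Lemma 8 with $\xi=0$ gives $M\nu=p+O(e^{-cn})$ on $V$.

Let $V'$ be the concentric ball of half the radius. By (4) and Lemma 6(a,c), every decoder $q\in V'$ satisfies

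$$\mathrm{Cov}(\pi_q)=\Sigma(q)/\beta+O(e^{-cn}).$$

Moreover $\nu(V')>0$, since $M\nu(x_0)\ge c$ and the complement of $V'$ contributes only $O(e^{-c\beta})$. By (2), $1/G_{P'}(\beta)\ge1/\beta-Ce^{-cn}$. Hence $G_{P'}(\beta)-\beta\le C\beta^2e^{-cn}$. Enlarging the exponent in the theorem and $\beta_0$ absorbs the factor $C\beta^2$. ∎

## F Proof of Theorem 1

We first take $k=1$. Put

$$n=\varepsilon\beta^{1/3},\qquad\omega=\kappa\sqrt{\beta n},\qquad t(q)=\omega(\theta(q)-\theta_0).$$

The small constant $\kappa$ is fixed in Step 3. The bounds $A$ used in Lemmas 7 and 8 will depend only on $p$ once $\beta$ is large. Thus $\varepsilon$, $\kappa_0$ and $c_1$ do not depend on $\kappa$.

**Step 1: a lattice of decoders.** Let $\nu_1$ give mass $(\pi/\omega)^df(q)\prod_{i\le m}q_i$ to each $q\in B_5$ with $t(q)\in\pi\mathbb Z^d$. Its total mass is bounded. We claim that

$$M\nu_1=p+O(e^{-\kappa^2n})\quad\text{on }B_4. \tag{11}$$

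Fix $x\in B_4$ and put $g(\theta)=M(x,q(\theta))f(q(\theta))\prod_{i\le m}q_i(\theta)$. The product is the Jacobian of $\theta\mapsto q$, so $\int g\,d\theta=p(x)+O(2^{-n_*})$.

For small real $y$,

$$\operatorname{Re}\Big(1+\sum_je^{\theta_j+iy_j}\Big)\ge\cos|y|\,\Big(1+\sum_je^{\theta_j}\Big). \tag{12}$$

Hence $g$ is holomorphic and exponentially decaying in a tube around $\mathbb R^d$. Shifting $\theta$ by $iy$ multiplies $|M|$ by at most $e^{\beta|y|^2}$ and moves $q$ by $O(|y|)$. Lemma 6(a,e) therefore gives $\int|g(\theta+iy)|\,d\theta\le Ce^{\beta|y|^2}$.

Shifting the contour by $|y|=\omega/\beta$ shows that $|\hat g(2\omega j)|\le Ce^{\kappa^2n(1-2|j|)}$ for $j\in\mathbb Z^d\setminus\{0\}$. Poisson summation now proves (11), because lattice points outside $B_5$ contribute $O(C^{n_*}e^{-c\beta})$.

**Step 2: a family of sources.** Define

$$s(t)=\sum_i\sin^2t_i,\qquad b(t)=\prod_i\Big(\frac{\sin t_i}{t_i}\Big)^4.$$

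Then $b\le s^2$ whenever $|t|_\infty\ge1$. Let $\mathcal J$ be the set of real polynomials $J$ in $d$ variables, of degree at most three, with $J(0)=0$ and coefficient $\ell^1$-norm at most $1$. Put

$$F_J(t)=s(t)^2+b(t)J(\sin t_1,\dots,\sin t_d).$$

This function vanishes on $\pi\mathbb Z^d$ and is nonnegative for $|t|_\infty\ge1$.

Both $F_J$ and $b-s^2$ are Fourier transforms of measures on $[-7,7]^d$ with total variation at most $C$. Superposing the functions of Lemma 6(d) and taking real parts gives a function $a_J$, affine in $J$, such that for $q\in B_3$,

$$|a_J|\le Ce^{C_1\kappa^2n},\qquad\int_{B_4}M(x,q)a_J(x)\,dx=F_J(t(q))+O(e^{-c\beta}).$$

Here $C_1$ does not depend on $\kappa$. Set $\lambda=e^{-(C_1+1)\kappa^2n}$.

Define $P_J$ by replacing the density of $P$ on $B_4$ with $M\nu_1\cdot(1-\lambda a_J)$ and then dividing by the total mass $z_J$. By (11), $P_J$ is a $Ce^{-\kappa^2n}$-reweighting of $P$. Let $\bar p$ be its density on $B_8$, and let $\nu'=\nu_1/z_J$. By Lemma 6(c),

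$$D^{\rm loc}_{\nu'}=1-\lambda F_J+O(e^{-c\beta})\quad\text{on }B_3. \tag{13}$$

**Step 3: a restricted optimum follows the design.** Let $U=\{q:|t(q)|_\infty<1\}$ and $S=(\Delta\setminus U)\cup\{x_0\}$. Let $\nu_J$ be any maximizer of $\mathcal L$ on $S$ for the source $P_J$, with dual function $D_J$.

By Lemma 4, $D_J\le1$ on $S$. By (3), the function

$$D_J(\theta)\,e^{\beta(\psi(\theta)-\psi(\theta_0)-\langle x_0,\theta-\theta_0\rangle)}$$

is convex in $\theta$. On the closure of $U$, the exponential factor lies between $1$ and $e^{C\beta/\omega^2}\le2$. Thus $D_J\le2$ everywhere, and Lemma 7 applies with $\tau=0$.

Up to $O(e^{-c\beta})$, the difference $D^{\rm loc}_{\nu'}-D^{\rm loc}_{\nu_J}$ equals $1-\lambda F_J-D_J$ on $B_3$. This expression is nonpositive $\nu_J$-a.e., where $D_J=1$ and $F_J\ge0$. It is nonnegative on the support of $\nu'$, where $D_J\le1$ and $F_J=0$. So (6) holds, and (7) holds for $\mu=\nu_J-\nu'$.

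Now fix $\kappa$ so that $7\sqrt d\,\kappa\le\kappa_0$ and $(C_1+1)\kappa^2\le c_1/10$. We draw two conclusions, both uniform in $J$.

*The point $x_0$ is an atom.* By (7),

$$\Big|\int(b-s^2)(t(q))\,M(x_0,q)\,\mu(dq)\Big|\le Ce^{-c_1n}.$$

The function $b-s^2$ equals $1$ at $x_0$, is nonpositive at all other interior points of $\Delta$ that lie in $S$, and vanishes at the other atoms of $\nu'$. Consequently

$$\nu_J(\{x_0\})\ge\nu'(\{x_0\})-Ce^{-c_1n}\ge c\beta^{-2d/3}. \tag{14}$$

In particular $D_J(x_0)=1$.

*The dual function has the designed shape.* Regard $E_J=(1-D_J)/\lambda-F_J$ as a function of $t$. Equations (4), (13) and (7) with $\xi=0$ give $|\lambda E_J|\le Ce^{-c_1n}$ on $[-1,1]^d$.

By (12), $|D_J(\theta+iy)|\le2e^{\beta|y|^2}$ for small $y$. This is bounded for $|y|\le\sqrt d/\omega$, so Cauchy's estimates bound the $t$-derivatives of $D_J$ through order five. The derivatives of $F_J$ are also bounded. The interpolation inequality $\|g\|_{C^4}\le C\|g\|_\infty^{1/5}\|g\|_{C^5}^{4/5}$ on the cube gives

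$$\|E_J\|_{C^4([-1,1]^d)}\le C\lambda^{-1}e^{-c_1n/5}\le Ce^{-c_1n/10},\qquad E_J(0)=0. \tag{15}$$

**Step 4: continuity in $J$.** Let $J_i\to J$, and pass to a subsequence along which $\nu_{J_i}$ converges weakly to some $\nu$. Then $K\nu_{J_i}\to K\nu$ pointwise. By (14), these functions have a common positive lower bound on $\Delta$, since $\beta$ is fixed. Also $dP_{J_i}/dP_J\to1$ uniformly.

By dominated convergence, $D_{J_i}$ and its $\theta$-derivatives converge pointwise to the dual function of $\nu$ for $P_J$ and its derivatives. The limit is at most $1$ on $S$, so it equals $D_J$ by Lemma 4(1). Thus the derivatives of $E_J$ at $0$ are continuous in $J$.

**Step 5: exact criticality.** Let $\mathcal T$ denote the Taylor polynomial of degree three at $t=0$. The map $\Lambda J=\mathcal T[b(t)J(\sin t)]$ is linear on polynomials of degree at most three without constant term. It is triangular with unit diagonal, and it does not depend on $\beta$.

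By (15) and Step 4,

$$J\longmapsto-\Lambda^{-1}\mathcal TE_J$$

maps $\mathcal J$ continuously into itself. Brouwer's theorem gives a fixed point $J$, whose coefficients are $o(1)$.

At this fixed point, $b(t)J(\sin t)+E_J(t)$ vanishes through order three at $0$ and has $C^4$-norm $o(1)$. Since $s^2\ge c|t|^4$ on the cube,

$$1-D_J=\lambda\,(1+o(1))\,s(t)^2\quad\text{uniformly on }U. \tag{16}$$

Hence $D_J\le1$ on all of $\Delta$, and $\nu_J$ is an unrestricted maximizer.

Every unrestricted maximizer has this same dual function. By (16), it gives no mass to $U\setminus\{x_0\}$. It is therefore a maximizer on $S$ and satisfies (14). Finally, (16) gives $\nabla^2D_J(x_0)=0$. By (2), the cluster at $x_0$ has $\rho_m^2=1/\beta$, so $G_{P_J}(\beta)=\beta$.

**Step 6: several values of $\beta$.** For general $k$, choose $k$ centers whose balls $B_8$ are disjoint. Modify the density in the $i$th ball as in Step 2, using $\beta_i$ and a polynomial $J_i$, and normalize once.

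The estimates for $\beta_i$ used only the density in its own ball and a normalizing constant close to $1$. They therefore hold uniformly in the other polynomials. Step 4 gives joint continuity, and Brouwer's theorem on $\mathcal J^k$ gives (16) for all $i$ simultaneously. ∎

## G Proof of Proposition 3

Let $\nu$ be a maximizer for $P$. Since $P$ is noisy, $u=K\nu$ is bounded away from zero on its support, and $D(q)\to0$ as $q$ approaches the boundary. So $\{D=1\}$ is a compact subset of the interior. By uniform continuity of $K$, there is a finitely supported probability measure $\nu'$ on $\{D=1\}$ with $K\nu'/u$ as close to $1$ as we wish on the support of $P$.

Choose a closed ball $\Theta$ in $\theta$-coordinates such that $D\le1/2$ outside its interior. For bounded $a$, put $D_a(q)=\int a\,d\pi_q$.

These functions are dense in $C^2(\Theta)$. Indeed, suppose a continuous functional annihilates them all. Applied to $e^{\beta(\langle x,\theta\rangle-\psi(\theta))}$, it gives an entire function of $x$ that vanishes on a real ball, and hence identically. The functional then annihilates every $\theta^\alpha e^{-\beta\psi(\theta)}$, and these span a dense subspace.

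Take a smooth nonnegative function on $\Theta$ that vanishes exactly on the support of $\nu'$, with positive definite Hessian at each zero. A dense subspace remains dense in the common kernel of finitely many continuous functionals. We can therefore approximate this function in $C^2$ by some $D_a$ whose value and gradient vanish at those points. A close enough approximation has positive definite Hessians there and is positive elsewhere on $\Theta$.

For small $s>0$, define

$$P'=(1-sa)\frac{K\nu'}u\,P.$$

Its mass is $\int(D-sD_a)\,d\nu'=1$, and it is an $\epsilon$-reweighting of $P$. The dual function of $\nu'$ for $P'$ is $D-sD_a$. This function is at most $1$ on $\Delta$, with equality exactly on the finite support of $\nu'$, where its Hessian is negative definite. By Lemma 4, every optimal encoder uses only these decoders, and each has $\rho_m^2<1/\beta$. Hence $G_{P'}(\beta)>\beta$. ∎
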